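\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{multirow}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\rf}{r_{\mathrm{fix}}}
\newcommand{\rs}{r_{\mathrm{seq}}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sequential versus fixed allocation of a measurement budget:
exact exponents for compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{\vspace{-2\baselineskip}}
\begin{abstract}
In the many normal means model with noise levels $\sigma_i=i^\beta$, a
measurement budget $n$ can be spread over the coordinates either in advance or
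sequentially. We determine how much the second option can improve the minimax
rate for quadratic loss over compact convex subsets of $\ell_2$, with no
symmetry assumed. For $\beta\ge 0$, a sequential rate $n^{-\kappa}$, $0<\kappa<1$,
guarantees a rate $n^{-\psi}$ for the best fixed allocation, up to logarithmic
factors, where $\psi$ is explicit and cannot be increased. One has $\psi=\kappa$
exactly when $\kappa\ge 1/2$. A second transition occurs at $\kappa=1/3$; for
$\beta=0$ and $\kappa\le 1/3$, fixed allocations may have no polynomial rate at
all. For $-1<\beta<0$ there are sets whose sequential rate is arbitrarily close
to $1/n$ while the best fixed rate is arbitrarily slow.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{MSC2020 subject classification:}
primary 62C20, 62L05; secondary 62G05, 62K05.}}

\section{Introduction}

Let $\theta=(\theta_i,\,i\in\mathbb{N})$ be an unknown element of a known set
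$\Theta\subset\ell_2$. An observer who spends the amount $n_i\ge0$ on the $i$th
coordinate obtains independent observations
\begin{align}
\label{model}
X_i\sim N(\theta_i,\sigma_i^2/n_i),\quad i\in\mathbb{N},
\end{align}
with no observation if $n_i=0$. The \emph{allocation} $\bar n=(n_i,\,i\in\mathbb{N})$
must respect the \emph{budget} $\sum_i n_i\le n$. Belitser (2015) posed the problem
of finding the best allocation and studied it for ellipsoids and hyperrectangles,
with the minimax linear risk as criterion. For $\sigma_i=i^\beta$, $\beta>-1/2$,
and Sobolev smoothness $\alpha$, he obtained risks of order
\begin{align}
\label{kappa}
n^{-\kappa},\qquad \kappa=\frac{\alpha}{\alpha+\beta+1}.
\end{align}

These allocations are chosen before any data are seen. An observer who controls the
measurements can also look at the first results and redirect the rest of the
budget. The optimal fixed allocation is therefore the right object only when such
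feedback brings little. In this paper we find out how much feedback can bring when
$\Theta$ is an arbitrary compact convex set and all estimators are allowed. The set
need not be symmetric or aligned with the coordinates, so constraints such as
positivity or monotonicity of a function with Fourier coefficients $\theta_i$ are
included.

For $\sigma_i=i^\beta$ and $\beta\ge0$ the answer has three zones. If sequential
allocation achieves the rate $n^{-\kappa}$ with $1/2\le\kappa<1$, then a fixed
allocation achieves it too, up to logarithmic factors. This part holds for all
noise levels $\sigma_i\ge1$. For $1/3\le\kappa<1/2$ and for $\kappa\le1/3$ feedback
can gain a power of $n$, and we compute the largest possible power in both zones.
For $-1<\beta<0$ the picture is different: an almost parametric sequential rate is
compatible with an arbitrarily slow fixed rate.

The question has a long history for exact measurements. On symmetric convex sets,
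feedback improves the worst case error of deterministic methods by at most a
factor $2$; see Bakhvalov (1971) and Gal and Micchelli (1980). Heinrich (2024)
exhibits polynomial gains for randomized methods. Krieg, Novak and Ullrich
(2024, 2026) bound the gain for symmetric and non-symmetric convex sets. There the
cost is the number of exact measurements, whereas in \eqref{model} one pays for
precision. Under a precision budget, the closest results concern sparse vectors,
for which feedback helps (Haupt et al., 2011), but only by logarithmic factors
(Arias-Castro et al., 2013; Castro, 2014). Maiti et al.\ (2026) construct a
polynomial gain in the related problem of identifying a nearly best arm in a
linear bandit. The lower bounds for sparse vectors use priors tailored to that
class. For a general convex set no such prior is at hand, and our main task is to
construct one from the failure of all fixed allocations.

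Section~\ref{sec_prelim} states the problem and collects the tools.
Section~\ref{sec_convex} proves the bound for general convex sets, and
Section~\ref{sec_trees} shows that it is attained. The case $\beta<0$ is treated in
Section~\ref{sec_negative}. Some open points are listed in
Section~\ref{sec_discussion}.

\section{Preliminaries and statement of the problem}
\label{sec_prelim}

Throughout, $\Theta\subset\ell_2$ is compact and convex, $\|\cdot\|$ is the
$\ell_2$-norm, and estimators may be randomized. Projection onto $\Theta$ does not
increase the loss, so we may take estimators with values in $\Theta$. The risk of
the optimal fixed allocation in \eqref{model} is
\[
\rf(n)=\inf_{\bar n:\,\sum_i n_i\le n}\ \inf_{\hat\theta}\
\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2 .
\]

A \emph{sequential rule with budget $n$} has an arbitrary finite number of steps.
At step $t$ it chooses a coordinate $i_t$ and an amount $m_t\ge0$, depending on the
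earlier observations and on independent randomization, and observes
$\sqrt{m_t}\,\theta_{i_t}/\sigma_{i_t}+\xi_t$, where the $\xi_t$ are independent
standard normal. We require $\sum_t m_t\le n$ for all outcomes. At the end the rule
returns an estimator $\hat\theta$. Let $\rs(n)$ be the infimum of
$\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2$ over these rules. By
compactness, allocations of finite support give the same infimum $\rf(n)$, so
$\rs(n)\le\rf(n)$.

The letters $c,C$ denote positive constants that may change from line to line. We
write $f(n)\lessapprox g(n)$ if $f(n)\le Cg(n)\log^C n$ for all large $n$. For
functions of $\epsilon\to0$, $\log n$ is replaced by $\log(1/\epsilon)$.

\emph{The problem} is to find the largest $\psi$ such that
$\rs(n)\lessapprox n^{-\kappa}$ implies $\rf(n)\lessapprox n^{-\psi}$ for every
$\Theta$. Given $\beta$, we parametrize $\kappa\in(0,1)$ by $\alpha>0$ as in
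\eqref{kappa}; no smoothness of $\Theta$ is assumed. For $\beta\ge0$ the answer will be
\begin{align}
\label{psi}
\psi=\psi(\alpha,\beta)=
\begin{cases}
\dfrac{\alpha}{\alpha+\beta+1}, & \alpha\ge\beta+1,\\[10pt]
\dfrac{\alpha-1/2}{\alpha+\beta}, & \frac{\beta+1}{2}\le\alpha\le\beta+1,\\[10pt]
\dfrac{2\alpha\beta}{2\alpha\beta+(\beta+1)(2\beta+1)}, & \alpha\le\frac{\beta+1}{2}.
\end{cases}
\end{align}
The three zones correspond to $\kappa\ge1/2$, $1/3\le\kappa\le1/2$ and
$\kappa\le1/3$. The function $\psi$ is continuous, and in the first two zones it is
the smaller of the first two expressions. Some values are given in
Table~\ref{table:1}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|ccccc|}
\hline
\multirow{2}*{$\beta$} & \multicolumn{5}{c|}{$\alpha$}\\ \cline{2-6}
 & $0.5$ & $0.75$ & $1$ & $2$ & $3$\\
\hline
$0$ & $(\frac13,0)$ & $(\frac37,\frac13)$ & $(\frac12,\frac12)$
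    & $(\frac23,\frac23)$ & $(\frac34,\frac34)$\\
$1$ & $(\frac15,\frac17)$ & $(\frac3{11},\frac15)$ & $(\frac13,\frac14)$
    & $(\frac12,\frac12)$ & $(\frac35,\frac35)$\\
$2$ & $(\frac17,\frac2{17})$ & $(\frac15,\frac16)$ & $(\frac14,\frac4{19})$
    & $(\frac25,\frac38)$ & $(\frac12,\frac12)$\\
\hline
\end{tabular}
\caption{The pair of exponents $(\kappa,\psi)$.}
\label{table:1}
\end{table}

Denote by $K(\cdot,\cdot)$ the Kullback--Leibler divergence and by $I(\cdot\,;\cdot)$
the mutual information, both with natural logarithms. Put
$\mmse(V|Y)=\E\|V-\E[V|Y]\|^2$. We use the following known facts.

\paragraph{Information.}
If $Z_1,\dots,Z_N$ are independent given $g$, then
$I(g;Z_1,\dots,Z_N)\le\sum_l I(g;Z_l)$. If $g\sim N(0,\mathrm{Id}_i)$, then
\begin{align}
\label{rd}
\E\|Z-g\|^2\ge i\exp\{-2I(g;Z)/i\}
\end{align}
for every $Z$; see Cover and Thomas (2006). The law $\Prob_\theta$ of the record of
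a sequential rule with budget $m$ is defined for every real sequence $\theta$, and
the chain rule gives
\begin{align}
\label{kl}
K(\Prob_\theta,\Prob_{\theta'})\le\frac m2\|\theta-\theta'\|_\sigma^2,
\qquad \|x\|_\sigma=\sup_j|x_j|/\sigma_j .
\end{align}
Suppose the rule is run at a random parameter $\theta=\theta(g)$, and let $S$ be
independent of the record given $g$. For any function $\tilde\theta$ of $S$, the
conditional information between $g$ and the record given $S$ is at most
$\E K(\Prob_\theta,\Prob_{\tilde\theta})$. Hence
\begin{align}
\label{side}
I(g;\hat\theta)\le I(g;S)+\frac m2\,\E\|\theta-\tilde\theta\|_\sigma^2 .
\end{align}

\paragraph{Filtering.}
Let $x$ be a bounded random vector in $\mathbb{R}^d$ and $Z_t=tx+W_t$, where $W$ is
an independent Brownian motion. Then $Z_t$ is sufficient for $x$ given the path up
to time $t$, and (Duncan, 1970)
\begin{align}
\label{duncan}
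I(x;Z_1)=\frac12\int_0^1\mmse(x|Z_t)\,dt\ \ge\ \frac12\mmse(x|Z_1).
\end{align}
The innovation $g=Z_1-\int_0^1\E[x|Z_t]\,dt$ is $N(0,\mathrm{Id}_d)$; see Liptser and
Shiryaev (2001, Chapter 7). It is a function of the path, and
$\E\langle g,x\rangle=\int_0^1\mmse(x|Z_t)\,dt$. Thus
\begin{align}
\label{innov}
I(g;x)\le I(x;Z_1),\qquad \E\langle g,x\rangle=2I(x;Z_1).
\end{align}

\paragraph{Smoothing.}
For $|\rho|\le1$ let $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g')$, where
$g'\sim N(0,\mathrm{Id}_d)$. This operator multiplies the Hermite component of
degree $p$ by $\rho^p$. By Nelson (1973), in the Gaussian $L_p$-norms,
\begin{align}
\label{nelson}
\|T_\rho f\|_q\le\|f\|_p\quad\text{if } 1<p\le q \text{ and } \rho^2(q-1)\le p-1 .
\end{align}

\paragraph{The median device.}
Suppose each of $N$ independent estimators is within distance $\epsilon$ of $\theta$
with probability at least $3/4$. Select one that is within $2\epsilon$ of more than
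half of them, or any one if there is none. By Hoeffding's inequality, it is within
$3\epsilon$ of $\theta$ with probability at least $1-e^{-N/8}$; cf.\ Nemirovski and
Yudin (1983).

\section{Optimal allocation for convex sets}
\label{sec_convex}

\begin{theorem}
\label{th1}
Let $\alpha>0$, $\beta\ge0$ and $\sigma_i\ge i^\beta$ for all $i$. Let $\kappa$ and
$\psi$ be given by \eqref{kappa} and \eqref{psi}. For every compact convex
$\Theta\subset\ell_2$,
\[
\rs(n)\lessapprox n^{-\kappa}\quad\Longrightarrow\quad \rf(n)\lessapprox n^{-\psi}.
\]
\end{theorem}

We work under the hypotheses of the theorem in the whole section. Translating
$\Theta$ does not change the two risks, and dividing it by $R$ replaces each risk
$r(n)$ by $R^{-2}r(n/R^2)$. So assume that $0\in\Theta$ and that $\Theta$ has
diameter at most $1$. For every $m>0$ there is then a sequential rule with budget
$m$ and maximal risk at most
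\begin{align}
\label{hyp}
Cm^{-\kappa}\log^C(m+e).
\end{align}
Let $P$ be the projection onto the first $d$ coordinates, viewed as a map into
$\mathbb{R}^d$ when convenient. No constant below depends on $d$.

Lemmas~\ref{lem1}--\ref{lem3} show that a random element of $\Theta$ cannot be strongly
correlated with a Gaussian vector if its coordinates have small conditional
variances and it carries little information about that vector. Lemma~\ref{lem4}
converts this into fixed allocations by duality. We start with the entropy
$H(\epsilon)$, the logarithm of the smallest number of closed $\epsilon$-balls with
centers in $\Theta$ that cover $\Theta$.

\begin{lemma}
\label{lem1}
$H(\epsilon)\lessapprox\epsilon^{-1/\alpha}$.
\end{lemma}

\begin{proof}
We compare the likelihood with a Gaussian mixture, as in Kakade and Ng (2005). Take
a rule with maximal risk at most $\epsilon^2/16$ and budget $n$, where
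$\epsilon^{-2}\le n\lessapprox\epsilon^{-2/\kappa}$. Put
$k=\lceil(n\epsilon^2)^{1/(2\beta+2)}\rceil\lessapprox\epsilon^{-1/\alpha}$. Let
$\theta^1,\dots,\theta^N\in\Theta$ have mutual distances at least $\epsilon$ and lie
within $2\epsilon$ of a point $z$. Let $Q$ be the mixture of the laws
$\Prob_\vartheta$ over independent $\vartheta_i\sim N(z_i,\epsilon^2/k)$.

Fix a record and let $N_i$ be the total amount spent on coordinate $i$. As a
function of $\vartheta$, its likelihood $p_\vartheta$ is proportional to
$\exp\{-\sum_iN_i(\vartheta_i-x_i)^2/(2\sigma_i^2)\}$ for some numbers $x_i$, and the
sum is finite. By Gaussian integration, its likelihood under $Q$ is
\[
p_Q=\prod_i\Big(1+\frac{\epsilon^2N_i}{k\sigma_i^2}\Big)^{-1/2}
\max_\vartheta\ p_\vartheta\exp\Big\{-\frac{k\|\vartheta-z\|^2}{2\epsilon^2}\Big\}.
\]
Treating $i\le k$ and $i>k$ separately, we obtain for every record and every $l$
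\[
\log\frac{p_{\theta^l}}{p_Q}\le
2k+\frac k2\log(1+n\epsilon^2)+\frac{n\epsilon^2}{2k^{2\beta+1}}
=:\Lambda\lessapprox\epsilon^{-1/\alpha}.
\]
The events $\{\|\hat\theta-\theta^l\|<\epsilon/2\}$ are disjoint. The $l$th one has
$\Prob_{\theta^l}$-probability at least $3/4$, hence $Q$-probability at least
$\frac34e^{-\Lambda}$. So $N\le\frac43e^\Lambda$, which gives
$H(\epsilon)\le H(2\epsilon)+\Lambda+1$. Sum this over the scales
$\epsilon,2\epsilon,4\epsilon,\dots$
\end{proof}

Let $g\sim N(0,\mathrm{Id}_d)$ and let $v:\mathbb{R}^d\to\Theta$ be measurable. By
convexity, $T_\rho v$ also takes values in $\Theta$. The linear Hermite component of
$Pv$ is $x\mapsto Mx$, where $M=\E[Pv(g)g^{\top}]$. Let $s_1\ge s_2\ge\dots$ be the
singular values of $M$, with $s_i=0$ for $i>d$.

The next lemma uses the polynomial argument behind Pisier's $K$-convexity estimate
(Pisier, 1989, Chapter 2), which writes $Mg$ approximately as a signed combination
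of the vectors $PT_\rho v(g)$. Since $\Theta$ is not symmetric, a signed combination
of its elements need not belong to it, even after rescaling, and cannot serve as a
prior. We therefore estimate each term separately and combine the estimates.

\begin{lemma}
\label{lem2}
Let $\ell\in\mathbb{N}$ and $0<\rho_0\le1/2$. Suppose that for every
$|\rho|\le\rho_0$ there is a random element $Z_\rho$ of $\ell_2$ with
$I(g;Z_\rho)\le J$ and $\E\|Z_\rho-T_\rho v(g)\|^2\le\eta^2$. Then
\[
\sqrt i\,s_i\le\frac{e\ell}{\rho_0}\,(\eta+2^{-\ell})
\quad\text{for all } i\in\mathbb{N} \text{ with } i\ge(\ell+2)J .
\]
\end{lemma}

\begin{proof}
Bernstein's inequality gives $|p'(0)|\le(\ell/\rho_0)\max_{|\rho|\le\rho_0}|p(\rho)|$
for polynomials $p$ of degree at most $\ell$. By separation and Carath\'eodory's
theorem, there are $\rho_1,\dots,\rho_{\ell+2}\in[-\rho_0,\rho_0]$ and numbers $c_l$
with $\sum_l|c_l|\le\ell/\rho_0$ such that $p'(0)=\sum_lc_lp(\rho_l)$ for all these
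$p$. The operator $\sum_lc_lT_{\rho_l}$ therefore keeps the Hermite component of
degree one and removes the other components of degree at most $\ell$. It multiplies
each higher component by a number of modulus at most $2^{-\ell}\ell/\rho_0$.

Take the $Z_{\rho_l}$ independent given $g$ and put $Z=\sum_lc_lPZ_{\rho_l}$. Since
$\|v\|\le1$,
\[
\big(\E\|Z-Mg\|^2\big)^{1/2}\le\frac{\ell}{\rho_0}(\eta+2^{-\ell}),
\qquad I(g;Z)\le(\ell+2)J\le i .
\]
Assume $s_i>0$. Divide the coordinates of $Z$ along the first $i$ left singular
vectors of $M$ by $s_1,\dots,s_i$. This estimates $i$ independent standard normal
components of $g$ with total squared error at most $\|Z-Mg\|^2/s_i^2$. By
\eqref{rd}, $\E\|Z-Mg\|^2\ge e^{-2}is_i^2$.
\end{proof}

The following lemma is the main step.

\begin{lemma}
\label{lem3}
Let $\alpha>1/2$. There are numbers $\varepsilon_n\ge1/n$ with
\[
\varepsilon_n^2\lessapprox n^{-\kappa}+n^{-\frac{\alpha-1/2}{\alpha+\beta}}
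\]
such that the following holds for all large $n$, all $d$ and all real
$k\ge2^{-8}$. Let $V$ take values in $\Theta$, let $Y$ take finitely many values,
and let $g\sim N(0,\mathrm{Id}_d)$ be independent of $Y$. If
\[
I(g;V|Y)\le k,\qquad \mmse(V_j|Y)\le\frac{8k\sigma_j^2}{n}\quad\text{for all } j\in\mathbb{N},
\]
then $\E\langle g,PV\rangle\le\varepsilon_n\sqrt k$.
\end{lemma}

\begin{proof}
Put $v(x)=\E[V|g=x]\in\Theta$. Then $\E\langle g,PV\rangle=\tr M\le\sum_is_i$. We
derive three bounds on $s_i$ from Lemma~\ref{lem2}, with constants that do not
depend on $k$ or on the law of $(g,V,Y)$.

\emph{Step 1: the bound from the entropy.}
Take $\rho_0=1/2$ and $\ell=\lceil\alpha\log_2(2i)\rceil$. Let $Z_\rho$ be the point
nearest to $T_\rho v(g)$ in a minimal $\eta$-net of $\Theta$, so that
$I(g;Z_\rho)\le H(\eta)$. By Lemma~\ref{lem1}, $(\ell+2)H(\eta)\le i$ for
$\eta=Ci^{-\alpha}\log^C(ei)$ with a large $C$. Hence
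\begin{align}
\label{s1}
s_i\le Ci^{-1/2-\alpha}\log^C(ei),\quad i\in\mathbb{N}.
\end{align}

\emph{Step 2: smoothing controls all coordinates at once.}
Put $w_j=(V_j-\E[V_j|Y])/\sigma_j$ and $w=(w_j,\,j\in\mathbb{N})$. Since $g$ is
independent of $Y$,
\[
I(g;w)\le I(g;V,Y)\le k,\qquad v_j(g)=\E V_j+\sigma_j\E[w_j|g].
\]
Let $f_j(x)=\E[w_j^2|g=x]$ and $b=8k/n$. Because $\sigma_j\ge1$, we have $\|w\|\le1$.
So $0\le f_j\le1$, $\sum_j\E f_j(g)\le1$ and $\E f_j(g)\le b$.

From now on $q=\lceil\log n\rceil$, $\rho_0=1/q$, $\ell=3q$ and $|\rho|\le\rho_0$.
Apply \eqref{nelson} with $p=1+1/q$, and note that $q/p\ge q-1$. This gives
\[
\E(T_\rho f_j(g))^q\le(\E f_j^p(g))^{q/p}\le(\E f_j(g))^{q-1}\le b^{q-2}\,\E f_j(g).
\]
As $b\ge1/(32n)$, we have $b^{-2/q}\le C$. Therefore
\begin{align}
\label{hyper}
\Big(\sum\nolimits_j\E(T_\rho f_j(g))^q\Big)^{1/q}\le Cb .
\end{align}

\emph{Step 3: running the sequential rule.}
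Let $Z_\rho$ be the output of the rule from \eqref{hyp} with budget $m$, run at the
parameter $\theta=T_\rho v(g)\in\Theta$. Then \eqref{hyp} is an admissible value of
$\eta^2$ in Lemma~\ref{lem2}. We will only use $m\le Cn^3$, so that
$2^{-\ell}\le n^{-2}\le Cm^{-\kappa/2}$.

By Jensen's inequality, $\|\theta-\E V\|_\sigma^2\le\sup_jT_\rho f_j(g)$. So
\eqref{side} with constant $S$ and \eqref{hyper} yield $I(g;Z_\rho)\le Cmk/n$. Taking
$m=c\,ni/(kq)$ with a small $c$, we get from Lemma~\ref{lem2}
\begin{align}
\label{s2}
s_i\lessapprox i^{-1/2}\,(ni/k)^{-\kappa/2},\quad i\le n .
\end{align}

\emph{Step 4: a better bound for $i>k$.}
Now we use \eqref{side} with side information produced by Maurey's empirical method.
Given $g$, draw an independent $g'\sim N(0,\mathrm{Id}_d)$. Then draw $w'$ from the
conditional law of $w$ given that the Gaussian vector equals
$\rho g+\sqrt{1-\rho^2}\,g'$. We have
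\[
I(g;w')\le k,\qquad \E[w_j'|g]=\frac{\theta_j-\E V_j}{\sigma_j},\qquad
\E[(w_j')^2|g]=T_\rho f_j(g).
\]
For $N\in\mathbb{N}$, let $S$ consist of $4q-1$ groups of $N$ such draws, all
independent given $g$. Then $I(g;S)\le4qNk$. Let $\tilde w_j$ be the median of the
$4q-1$ group means of the $j$th coordinate, and put
$\tilde\theta_j=\E V_j+\sigma_j\tilde w_j$.

Write $\Delta_j=(\tilde\theta_j-\theta_j)^2/\sigma_j^2$ and $\tau_j=T_\rho f_j(g)/N$.
If $\Delta_j>4u\tau_j$, then at least $2q$ of the group means have a squared error
above $4u\tau_j$. By Chebyshev's inequality and a union bound,
\[
\Prob(\Delta_j>4u\tau_j\,|\,g)\le2^{4q}(4u)^{-2q}=u^{-2q},\quad u\ge1 .
\]
Hence $\E[\Delta_j^q|g]\le2(4\tau_j)^q$, and \eqref{hyper} gives
$\E\sup_j\Delta_j\le Cb/N$. With $m=nN^2$, inequality \eqref{side} becomes
\[
I(g;Z_\rho)\le4qNk+\frac{Cmk}{nN}\le CqNk .
\]
Let $k<i\le n$ and take $N=\lfloor c\,i/(kq^2)\rfloor$ with a small $c$. If $N\ge1$,
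Lemma~\ref{lem2} gives
\begin{align}
\label{s3}
s_i\lessapprox i^{-1/2}\,n^{-\kappa/2}(k/i)^{\kappa},\quad k<i\le n .
\end{align}
If $N=0$, then $i/k\le Cq^2$, and \eqref{s3} follows from \eqref{s2}.

\emph{Step 5: summation.}
Let $D=n^{1/(2\alpha+2\beta)}\le n$. By \eqref{s1} and \eqref{s2},
\[
\sum_{i>D}s_i\lessapprox D^{1/2-\alpha},\qquad
\sum_{i\le\min\{k,D\}}s_i\lessapprox\sqrt k\,n^{-\kappa/2}.
\]
For $k<i\le D$ use \eqref{s3}. If $\kappa\ge1/2$, then $(k/i)^\kappa\le(k/i)^{1/2}$,
and these terms contribute $\lessapprox\sqrt k\,n^{-\kappa/2}$. If $\kappa<1/2$, they
contribute
\[
\lessapprox k^\kappa n^{-\kappa/2}D^{1/2-\kappa}=k^\kappa D^{1/2-\alpha},
\]
because $\kappa(\alpha+\beta+1)=\alpha$. Since $k\ge2^{-8}$, in both cases
$\sum_is_i\lessapprox\sqrt k\,(n^{-\kappa/2}+D^{1/2-\alpha})$, as claimed.
\end{proof}

Given $n$, we now fix $d$ so large that $\|\theta-P\theta\|\le1/n$ for all
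$\theta\in\Theta$. Below, $\xi$ is a standard normal vector in $\mathbb{R}^d$,
independent of everything else.

\begin{lemma}
\label{lem4}
Let $\alpha>1/2$, let $n$ be large, $h\ge2^{-6}$ and $\lambda=\sqrt h/\varepsilon_n$.
There is an allocation $\bar n^h$ with budget $n$, supported on $\{1,\dots,d\}$, such
that every random element $V$ of $\Theta$ satisfies
\begin{align}
\label{design}
I(V;\lambda PV+\xi)\le\frac h4+\frac18\sum_{j\le d}\frac{n_j^h}{\sigma_j^2}\Var(V_j).
\end{align}
\end{lemma}

\begin{proof}
Suppose that every allocation in the simplex $\{\bar n:\sum_{j\le d}n_j=n\}$ violates
\eqref{design} for some $V$. By compactness, finitely many laws of $V$ suffice. The
inequality is affine in the allocation. By the minimax theorem, some weighted
average of these finitely many inequalities is violated on the whole simplex, and in
particular at its vertices. Let $Y$ select one of the laws with these weights, and
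let $V$ have the selected law. Then
\[
k:=I(V;\lambda PV+\xi\,|\,Y)>\frac h4+\frac n8\max_{j\le d}\frac{\mmse(V_j|Y)}{\sigma_j^2}.
\]
Thus $k>2^{-8}$ and $\mmse(V_j|Y)\le8k\sigma_j^2/n$ for $j\le d$. For $j>d$ this holds
too, since $V_j^2\le n^{-2}$.

Conditionally on $Y$, construct the innovation $g$ for $x=\lambda PV$. It is standard
normal given $Y$, hence independent of $Y$. By \eqref{innov}, $I(g;V|Y)\le k$ and
$\E\langle g,PV\rangle=2k/\lambda$. Lemma~\ref{lem3} gives
$2k/\lambda\le\varepsilon_n\sqrt k$, that is, $k\le h/4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
If $\beta=0$ and $\alpha\le1/2$, then $\psi=0$ and there is nothing to prove. The
other values of the parameters are covered by two cases.

\medskip
\emph{Case I: $\alpha\ge(\beta+1)/2$ and $\alpha>1/2$.}
Here $\varepsilon_n^2\lessapprox n^{-\psi}$. By Lemma~\ref{lem1}, $H(1/n)\le2^L$ for some
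positive integer $L\le C\log n$. Consider the fixed allocation
\[
\bar n^*=\sum\nolimits_h\bar n^h,\qquad h\in\{2^L,2^{L-1},\dots,2^{-6}\},
\]
whose budget is $(L+7)n$. We first bound its Bayes risk for an arbitrary prior on
$\Theta$. We give the observer a hint $U$ about $\theta$, and then use the
allocations $\bar n^h$ one after another to replace it by less and less informative
hints. The information identities are used much as in stochastic localization; cf.\
Eldan (2018) and El Alaoui and Montanari (2022).

Initially there are no data $Y$, and $U$ is the point nearest to $\theta$ in a
minimal $(1/n)$-net. Thus $I(\theta;U|Y)\le2^L$ and $\mmse(P\theta|U,Y)\le n^{-2}$.

Suppose that at some stage $I(\theta;U|Y)\le h$. Put
$\Gamma\theta=((n_j^h)^{1/2}\theta_j/\sigma_j,\ j\le d)$ and $Z_t=t\,\Gamma\theta+W_t$,
with a new Brownian motion $W$. The variable $Z_t$ is the observation under the
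allocation $t\bar n^h$. Let $V^t=\E[\theta|U,Y,Z_t]\in\Theta$. Since $Z$ is
independent of $(U,Y)$ given $\theta$, formula \eqref{duncan} gives
\begin{align*}
h\ge I(U;Z_1|Y)&=I(\theta;Z_1|Y)-I(\theta;Z_1|U,Y)\\
&=\frac12\int_0^1\big[\mmse(\Gamma\theta|Y,Z_t)-\mmse(\Gamma\theta|U,Y,Z_t)\big]dt\\
&=\frac12\int_0^1\mmse(\Gamma V^t|Y,Z_t)\,dt .
\end{align*}
Choose $t\in[0,1]$ for which the last integrand is at most $2h$. Put
\[
Y'=(Y,Z_t),\qquad V=V^t,\qquad U'=\lambda PV+\xi,\qquad \lambda=\sqrt h/\varepsilon_n .
\]
Apply \eqref{design} to the conditional law of $V$ given $Y'$ and take expectations:
\[
I(\theta;U'|Y')\le I(V;U'|Y')\le\frac h4+\frac18\mmse(\Gamma V|Y')\le\frac h2 .
\]
By \eqref{duncan}, this also gives $\mmse(PV|U',Y')\le h/\lambda^2=\varepsilon_n^2$. The
difference $\theta-V$ is orthogonal to all functions of $(U,Y',\xi)$. Therefore
\[
\mmse(P\theta|U',Y')\le\E\|P\theta-PV\|^2+\mmse(PV|U',Y')
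\le\mmse(P\theta|U,Y)+\varepsilon_n^2 .
\]
So one stage halves the information in the hint and adds at most $\varepsilon_n^2$ to
the error.

After $L+7$ stages we have a pair $(U,Y)$ with
\[
I(\theta;U|Y)\le2^{-7},\qquad \mmse(\theta|U,Y)\le(L+9)\varepsilon_n^2=:\delta^2/16 .
\]
In the estimator $\E[\theta|U,Y]$, replace $U$ by a new draw from its conditional law
given $Y$. By Pinsker's inequality, this changes the joint law of $(\theta,Y,U)$ by at
most $1/16$ in total variation. The resulting estimator uses only $Y$, and its Bayes
risk for the loss $\min\{1,\|\hat\theta-\theta\|^2/\delta^2\}$ is at most $1/8$.

The chosen times $t$ depend on the prior, but $\bar n^*$ does not. By sufficiency,
$Y$ can always be simulated from the data \eqref{model} under $\bar n^*$. The
parameter space and the action space are the compact set $\Theta$, the loss is
continuous and the model is dominated. Under these conditions the minimax risk over
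randomized estimators equals the supremum of the Bayes risks (Le Cam, 1986,
Chapter 2). Hence under $\bar n^*$ some estimator is within $\delta$ of $\theta$ with
probability at least $3/4$, for every $\theta\in\Theta$. The median device with
$\lceil16\log n\rceil$ copies gives
\[
\rf(Cn\log^2n)\le9\delta^2+n^{-2}\lessapprox n^{-\psi}.
\]
Since $\rf$ is nonincreasing, the assertion follows.

\medskip
\emph{Case II: $\beta>0$ and $\alpha\le(\beta+1)/2$.}
For $\epsilon\le1/2$ take a sequential rule with maximal risk at most $\epsilon^2/72$
and budget $m\lessapprox\epsilon^{-2/\kappa}$. It errs by more than $\epsilon/3$ with
probability at most $1/8$. Put $D=\lceil(64m\epsilon^2)^{1/(2\beta)}\rceil$ and allocate
the amount $m$ to each of the first $D$ coordinates. The budget is
\[
mD\lessapprox\epsilon^{-\frac2\kappa-\frac{\beta+1}{\alpha\beta}}=\epsilon^{-2/\psi}.
\]

Suppose we know a point $z$ with $\|z-\theta\|\le2\epsilon$. For $i\le D$, the
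observation $X_i$ and an independent Brownian bridge produce a Brownian motion on
$[0,m]$ with drift $\theta_i/\sigma_i$. Answer the requests of the sequential rule for
this coordinate by successive normalized increments of this process. For $i>D$,
simulate the answers with $z_i$ in place of $\theta_i$. This runs the rule at
$\theta'=(\theta_1,\dots,\theta_D,z_{D+1},z_{D+2},\dots)$. By \eqref{kl},
$K(\Prob_\theta,\Prob_{\theta'})\le2m\epsilon^2D^{-2\beta}\le1/32$, so the two laws
differ by at most $1/8$ in total variation. The output is therefore within
$\epsilon/3$ of $\theta$ with probability at least $3/4$. With $24L$ independent copies,
the median device returns a point within $\epsilon$ of $\theta$, except with
probability $e^{-3L}$.

Start from $z=0$ and repeat this for $\epsilon=2^{-1},\dots,2^{-L}$ with new
observations. The allocations do not depend on $z$, so together they form one fixed
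allocation. Its budget is at most $CL^C4^{L/\psi}$ and the risk is at most
$4^{-L}+Le^{-3L}\le2\cdot4^{-L}$. Hence $\rf(n)\lessapprox n^{-\psi}$.
\end{proof}

\begin{remark}
Define the exponent of a risk $r$ as the supremum of the $\kappa<1$ for which
$r(n)=O(n^{-\kappa})$. Theorem~\ref{th1} with $\beta=0$ applies to arbitrary noise
levels $\sigma_i\ge1$, including severely ill-posed and non-monotone ones. Since
$\psi$ is continuous and $\rs\le\rf$, the exponents of $\rs$ and $\rf$ coincide as
soon as one of them is at least $1/2$. In this range, to find the sequential
exponent of a compact convex set it is enough to study fixed allocations.
\end{remark}

\section{Optimal allocation for flows on trees}
\label{sec_trees}

\begin{theorem}
\label{th2}
Let $\alpha>0$, $\beta\ge0$ and $\sigma_i=i^\beta$. There is a compact convex
$\Theta\subset\ell_2$ such that $\rs(n)\lessapprox n^{-\kappa}$ and, for all large $n$,
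\[
\rf(n)\ge c\,n^{-\psi}\ \text{ if }\psi>0,\qquad
\rf(n)\ge e^{-C\sqrt{\log n}}\ \text{ if }\psi=0 .
\]
\end{theorem}

For $\alpha\ge\beta+1$ take the Sobolev hyperrectangle
$\{\theta:\theta_i^2\le i^{-2\alpha-1},\ i\in\mathbb{N}\}$. Its minimax linear risk under
the optimal allocation is of exact order $n^{-\kappa}$ (Belitser, 2015, Example 2). On
hyperrectangles the minimax linear risk is at most $1.25$ times the minimax risk
(Donoho et al., 1990). So $\rs(n)\le\rf(n)\asymp n^{-\kappa}$. The following example
proves the theorem for $\alpha<\beta+1$. A convex set ordered along a binary tree
was used by Novak (1995) to show that feedback helps for exact measurements.

\begin{example}
\label{example1}
Let $\alpha<\beta+1$. Then $\psi=2a/(2a+2\beta+1)$, where
\[
a=\max\Big\{\alpha-\frac12,\ \frac{\alpha\beta}{\beta+1}\Big\}.
\]
Put $\delta_j=2^{-aj}$ if $a>0$, and $\delta_j=2^{-\sqrt j}$ if $a=0$. For each $j\ge2$,
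identify the coordinates $2^j,\dots,2^{j+1}-2$ with the nodes of a complete binary
tree with $j$ generations. Let $\Theta$ consist of the nonnegative sequences that
vanish on the remaining coordinates and form a flow of size $\delta_j$ on the $j$th
tree: the root has the value $\delta_j$, and each parent is the sum of its two
children. Every generation sums to $\delta_j$, so the $j$th tree contributes at most
$j\delta_j^2$ to $\|\theta\|^2$. The set $\Theta$ is convex and compact.

\emph{Fixed allocations.}
Let $j\ge2$ be the smallest integer with $2^{j(2\beta+1)}\ge2n\delta_j^2$. The $j$th tree
has $2^{j-2}$ pairs of sibling leaves, and one pair receives a total amount of at
most $4n2^{-j}$. Consider two parameters that send the whole flow to one or the other
leaf of this pair and agree on the other trees. They differ only at these two
leaves. Their squared distance is $2\delta_j^2$, and the divergence between the two
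laws is at most $2n\delta_j^22^{-j(2\beta+1)}\le1$. The two-point bound gives
$\rf(n)\ge c\,\delta_j^2$. If $a>0$, then $\delta_j^2\asymp n^{-\psi}$. If $a=0$, then
$2^j\le4n$ and $\delta_j^2\ge e^{-C\sqrt{\log n}}$.

\emph{A sequential rule.}
Fix a small $\epsilon$. Estimate the trees with $\delta_j<\epsilon$ by zero, at a total
loss $\lessapprox\epsilon^2$. The other trees have $j\le C\log^2(1/\epsilon)$. For such a
tree write
\[
D=2^j,\qquad s=\delta_j^2/\epsilon^2\ge1,\qquad \tau=\delta_j/s .
\]
If $s>D$, measure every node with variance $\epsilon^2/D$. This has risk at most
$\epsilon^2$ and costs at most $CD^{2\beta+2}\epsilon^{-2}$.

If $s\le D$, explore the tree. Measure the root, and whenever the observed value at a
node is at least $2\tau$, measure its children. Make at most $2js$ measurements. Spend
$CD^{2\beta}\tau^{-2}\log(1/\epsilon)$ on each, with $C$ so large that, with probability
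at least $1-\epsilon^2$, all errors in all explored trees are at most the
corresponding $\tau$. On this event the children of a node are requested only if its
true value is at least $\tau$. There are at most $s$ such nodes in a generation, so
the limit on the number of measurements does not interfere. Every unmeasured node
then has a value of at most $3\tau$. Estimate the measured nodes by their
observations and the others by zero. The loss on the tree is at most
\[
2js\tau^2+3\tau j\delta_j=5j\epsilon^2 ,
\]
and the cost is $\lessapprox sD^{2\beta}\tau^{-2}=D^{2\beta}s^2\epsilon^{-2}$.

After projection onto $\Theta$, the total risk is $\lessapprox\epsilon^2$. Each tree costs
$\lessapprox\epsilon^{-2}(D^\beta\min\{s,D\})^2$. Put $\gamma=(\beta+1)/\alpha$, so that
$1/\kappa=1+\gamma$. It remains to check that
\begin{align}
\label{cost}
D^\beta\min\{s,D\}\le s^{\gamma/2}\delta_j^{-\gamma}=\epsilon^{-\gamma}.
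\end{align}
Note that $D^{a\gamma}\le\delta_j^{-\gamma}$. If $\gamma\le2$, then $a=\alpha-1/2$, and the
left side of \eqref{cost} is at most
$s^{\gamma/2}D^{\beta+1-\gamma/2}=s^{\gamma/2}D^{a\gamma}$. If $\gamma\ge2$, then
$a\gamma=\beta$ and $s\le s^{\gamma/2}$. So \eqref{cost} holds in both cases. The total
budget is $\lessapprox\epsilon^{-2/\kappa}$, which gives $\rs(n)\lessapprox n^{-\kappa}$ and
completes the proof of Theorem~\ref{th2}.
\end{example}

\section{Optimal allocation for decreasing variances}
\label{sec_negative}

The Sobolev examples of Belitser (2015) also allow $-1/2<\beta<0$, and their rates
\eqref{kappa} show no change at $\beta=0$. For general convex sets the change is
drastic.

\begin{theorem}
\label{th3}
Let $\sigma_i=i^\beta$ with $-1<\beta<0$. Let $\omega(n)\to\infty$ and $\zeta(n)\to0$ be
positive functions. There is a compact convex $\Theta\subset\ell_2$ such that
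\[
\rs(n)=O\big(\omega(n)/n\big),\qquad \rf(n)\ge\zeta(n)\quad\text{for all large } n .
\]
\end{theorem}

The set is a product of the following blocks.

\begin{lemma}
\label{lem5}
Let $\sigma_i$ be as in Theorem~\ref{th3}, and let $0<\delta\le1$, $N\ge1$, $\eta>0$. There
is a polytope, supported on a finite set $F$ of coordinates beyond any prescribed
index, such that:
\begin{itemize}
\item[(a)] its elements have norm at most $2\delta$, and $\sum_{i\in F}\sigma_i\le3\sqrt N$;
\item[(b)] $\rf(N)\ge c_0\delta^2$, where $c_0>0$ is an absolute constant;
\item[(c)] some sequential rule with budget $\eta$ has maximal risk at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k$ be large and let $\mathcal U$ be a finite $(1/k)$-net of the unit sphere of
$\mathbb{R}^k$. For a probability measure $\pi$ on $\{-1,1\}^k$ put
\[
\mu=\int x\,d\pi,\qquad B=\frac1k\int xx^\top d\pi .
\]
The matrices $B$ and $kB-\mu\mu^\top$ are positive semidefinite, and $\tr B=1$. Consider
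the numbers $\mu_l$ and $k(Bu)_l$, where $l\le k$ and $u\in\mathcal U$. To each of these
numbers $y$ assign its own coordinate $i$, and set $\theta_i=\sigma_i\sqrt{k/N}\,y$. As
$\pi$ varies, $\theta$ runs over a polytope.

For $\mu_1,\dots,\mu_k$ use $k$ consecutive coordinates starting at
$\lceil(\delta\sqrt N/k)^{1/\beta}\rceil$. Since $|\beta|<1$, this index grows faster than
$k$. So on these coordinates $\sigma_i\sim\delta\sqrt N/k$ uniformly as $k\to\infty$, and
$\theta_i=(1+o(1))\,\delta\mu_l/\sqrt k$. Place the remaining finitely many coordinates so
far out that their noise levels sum to at most $1$ and their contribution to
$\|\theta\|^2$ is at most $\min\{\delta^2,\eta/2\}$. Then (a) holds for large $k$.

For (b), let $\pi$ be the point mass at a uniformly distributed $x\in\{-1,1\}^k$. The
numbers $y$ are then $x_l$ and $x_l\langle x,u\rangle$, and each has second moment $1$.
Under any fixed allocation with budget $N$,
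\[
I(x;X)\le\sum\nolimits_i\frac{n_i\E\theta_i^2}{2\sigma_i^2}\le\frac k2 .
\]
The signs $x_l$ are independent and $1/2<\log2$. By Fano's inequality, any guess of
the signs is wrong for an expected fraction of at least $c$ of them. Each wrong sign
costs at least $\delta^2/(2k)$, and (b) follows.

For (c) we use a Landweber iteration. Fix $L\in\mathbb{N}$ and split the budget $\eta$
evenly over $(L+1)k$ measurements. Each of them gives one number $y$ with noise
variance $\tau^2=N(L+1)/\eta$, which does not depend on $k$. Below, the $\xi_t$ are
independent standard normal vectors in $\mathbb{R}^k$. First observe
$z_0=\mu+\tau\xi_0$. Given $z_t$, choose $u\in\mathcal U$ within $1/k$ of $z_t/\|z_t\|$,
observe $kBu+\tau\xi_{t+1}$, and put
\[
z_{t+1}=z_t-\frac{\|z_t\|}{k}\,(kBu+\tau\xi_{t+1})=(\mathrm{Id}-B)z_t+e_t .
\]
Here $\E\|e_t\|^2\le(k^{-2}+\tau^2/k)\,\E\|z_t\|^2$, and the spectrum of $B$ lies in
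$[0,1]$. By induction, $\E\|z_t\|^2=O(k)$ and $\E\|e_t\|^2=O(1)$ for $t<L$ as $k\to\infty$,
uniformly in $\pi$. With $A=\mathrm{Id}-B$, the estimator $\hat\mu=z_0-z_L$ satisfies
\[
\hat\mu-\mu=-A^L\mu+\tau(\mathrm{Id}-A^L)\xi_0-\sum\nolimits_{t<L}A^{L-1-t}e_t .
\]
Since $kB-\mu\mu^\top$ is positive semidefinite,
\[
\|A^L\mu\|^2\le k\max_{0\le b\le1}b(1-b)^{2L}\le k/(2L).
\]
The second term has mean square at most $\tau^2L\tr B=\tau^2L$, and the third has mean
square $O(1)$. Hence $\E\|\hat\mu-\mu\|^2/k\le3/(2L)+O(1/k)$. Estimate the coordinates
that carry $\mu$ by means of $\hat\mu$, and the others by zero. Taking first $L$ and then
$k$ large gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $\delta_j=2^{-j}$. Choose $1\le N_j\uparrow\infty$ such that
$\zeta(n)\le c_0\delta_{j+1}^2$ for $n\ge N_j$. Choose $m_j\ge1$ such that
$\omega(n)\ge9\cdot4^jN_j$ for $n\ge m_j$, and put $\eta_j=2^{-j}/m_j$. Let $\Theta$ be the
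product of the polytopes of Lemma~\ref{lem5} with parameters $(\delta_j,N_j,\eta_j)$,
$j\in\mathbb{N}$, placed on disjoint sets of coordinates. It is convex, and compact by
(a). For $N_j\le n\le N_{j+1}$, property (b) of block $j+1$ gives
$\rf(n)\ge c_0\delta_{j+1}^2\ge\zeta(n)$.

For the sequential rule, let $n\ge1$ and give block $j$ the budget $2^{-j}n$. If
$n\ge m_j$, spread it proportionally to $\sigma_i$ and use the observations as
estimates. By (a), the risk is at most $9N_j2^j/n\le2^{-j}\omega(n)/n$. If $n<m_j$, use
the rule from (c). It needs the budget $\eta_j\le2^{-j}n$ and has risk at most
$\eta_j\le2^{-j}/n$. All blocks beyond some index can instead be estimated by zero, with
a total loss of at most $1/n$, so the rule is finite. Summing over $j$ gives
$\rs(n)\le(\omega(n)+2)/n$.
\end{proof}

\begin{remark}
Lemma~\ref{lem5} shows why an estimate such as \eqref{hyper} is needed. At a random
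vertex $x$, every number $y$ has second moment $1$. Yet among the exponentially many
numbers $x_l\langle x,u\rangle$ some are of order $\sqrt k$, and feedback finds them. If
$\sigma_i\ge1$, a bounded set has no room for so many informative coordinates.
\end{remark}

\section{Discussion}
\label{sec_discussion}

For $\sigma_i=i^\beta$, Theorems~\ref{th1}--\ref{th3} solve the problem of
Section~\ref{sec_prelim} for all $\beta>-1$ and $0<\kappa<1$: the best exponent is
\eqref{psi} for $\beta\ge0$ and zero for $\beta<0$. They leave several questions open.

\paragraph{Logarithmic factors.}
We have not optimized the powers of $\log n$, and we do not know whether they can be
removed from Theorem~\ref{th1} when $\kappa>1/2$. In particular, the theorem says nothing
about constants of Pinsker type.

\paragraph{Constructive allocations.}
In Case II of the proof the allocation is a sum of truncated uniform allocations. In
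Case I both the allocation and the estimator come from minimax theorems. It would be
useful to have efficiently computable versions for specific shape constraints.

\paragraph{Few stages.}
The rule of Example~\ref{example1} can process one generation of all trees at a time, so
a polylogarithmic number of stages already realizes the largest possible gain. How
many stages are needed to reach the sequential rate of an arbitrary given convex set
with $\kappa<1/2$ is a different question, which we have not addressed.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Arias-Castro, E., Cand\`es, E.J. and Davenport, M.A. (2013). On the fundamental
limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59, 472--481.

\item Bakhvalov, N.S. (1971). On the optimality of linear methods for operator
approximation in convex classes of functions. \emph{USSR Comput. Math. Math. Phys.}
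11, 244--249.

\item Belitser, E. (2015). Pinsker bound under measurement budget constrain: optimal
allocation. arXiv:1509.09286. Published in 2016 as: Optimal measurement allocation
under precision budget constraint.

\item Castro, R.M. (2014). Adaptive sensing performance lower bounds for sparse signal
detection and support estimation. \emph{Bernoulli} 20, 2217--2246.

\item Cover, T.M. and Thomas, J.A. (2006). \emph{Elements of Information Theory}, 2nd
ed. Wiley.

\item Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over
hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.

\item Duncan, T.E. (1970). On the calculation of mutual information. \emph{SIAM J.
Appl. Math.} 19, 215--220.

\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of
stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 7423--7426.

\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev
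inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 1548--1596.

\item Gal, S. and Micchelli, C.A. (1980). Optimal sequential and non-sequential
procedures for evaluating a functional. \emph{Appl. Anal.} 10, 105--120.

\item Haupt, J., Castro, R.M. and Nowak, R. (2011). Distilled sensing: adaptive sampling
for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57, 6222--6235.

\item Heinrich, S. (2024). Randomized complexity of mean computation and the adaption
problem. arXiv:2401.14100.

\item Kakade, S.M. and Ng, A.Y. (2005). Online bounds for Bayesian algorithms.
\emph{Advances in Neural Information Processing Systems} 17.

\item Krieg, D., Novak, E. and Ullrich, M. (2024). On the power of adaption and
randomization. arXiv:2406.07108.

\item Krieg, D., Novak, E. and Ullrich, M. (2026). On the power of adaption and
randomization 2: Non-symmetric convex sets. arXiv:2610.33733.

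\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}.
Springer.

\item Liptser, R.S. and Shiryaev, A.N. (2001). \emph{Statistics of Random Processes I},
2nd ed. Springer.

\item Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for
$\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\item Nemirovski, A.S. and Yudin, D.B. (1983). \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley.

\item Novak, E. (1995). Optimal recovery and $n$-widths for convex classes of functions.
\emph{J. Approx. Theory} 80, 390--408.

\item Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press.

\end{list}

\end{document}
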